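\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tlab}{t_{\mathrm{lab}}}

\begin{document}

\title{A relaxation time analysis of false alarms in the particle-temperature diagnostic for infinite swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of parallel tempering and infinite swapping is often judged by whether every particle has spent equal time at every temperature. Doll, Dupuis and Nyquist justified this test as a necessary condition, for a fixed model in the large time limit. We study how long the test can go on failing after the sampler has converged. Consider reversible jump dynamics on a finite set, with $K$ temperatures whose neighboring distributions have overlap at least $\delta$. We show that the relaxation time of infinite swapping with particle labels is at most $120K^2\delta^{-K}$ times that of the sampler, and prove a similar bound for finite swap rates. The factor $\delta^{-K}$ is attained up to a power of $K$. For Metropolis dynamics and $\delta<1/2$ we attain $(2\delta)^{-K}$ in the same sense. For every $\alpha<1/2$ we also give double well landscapes, with all swap acceptance rates at least $\alpha$, on which infinite swapping estimates each bounded observable accurately after polynomially many jumps, while for an exponentially long time each particle is essentially confined to one half of the temperature ladder.
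\end{abstract}

\section{Introduction}

In \cite{DDN}, Doll, Dupuis and Nyquist used large deviations to justify a convergence test for infinite swapping (INS), the limit of parallel tempering (PT) constructed in \cite{DLPD}. The test goes back to \cite{DPFLD}. One records the fraction of time that each assignment of particles to temperatures is in use, and rejects the run if these fractions are far from uniform. Proposition 5.1 of \cite{DDN} states that, given a rejection, the output lies outside some $\epsilon$-neighborhood of the target with probability tending to one as the run length grows. The model is fixed in that statement, and $\epsilon$ comes from compactness. This leaves open whether a rejection tells the user that the run was too short for the sampler. If neighboring distributions barely overlap it need not, since each chain may mix well while swaps almost never succeed. Ladders are tuned to avoid that situation, however, and one might hope that on a tuned ladder the test passes soon after the sampler converges.

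We have two main results, which together determine how far this hope is justified. The first is a bound that does not depend on the landscape. For reversible dynamics with $K$ temperatures and neighboring overlaps at least $\delta$, keeping track of the particle labels multiplies the relaxation time of INS by at most $120K^2\delta^{-K}$. The same holds for PT once the mean time between swap attempts is added to the relaxation time of the sampler. For a short ladder with good overlap, this gives a finite time form of the necessary condition of \cite{DDN}.

The second result is that the exponential factor is needed. Up to a power of $K$, the delay $\delta^{-K}$ occurs for general reversible dynamics and every $\delta<1$. The delay $(2\delta)^{-K}$ occurs, for $\delta<1/2$, for the Gibbs measures and Metropolis dynamics used in \cite{DDN}. The example is a double well in which the particles on one slope move in single file. The set of occupied sites on that slope equilibrates quickly, but the particle at the bottom can leave only when the slope above it is empty. In a variant with all acceptance rates at least any given $\alpha<1/2$, INS converges from every initial state after polynomially many jumps, and the diagnostic stays almost as far from uniform as possible until time $e^{cK}$. For this variant the $\epsilon$ of \cite{DDN} must be exponentially small. The examples contain states with very large exit rates; see Remark \ref{rem:limits}.

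The closest earlier comparison is by D\'iaz-P\'erez and Mulet \cite{DM}. They show that the decay rate of the labelled process is the minimum of the rate of the sampler and a rate on a complementary subspace, and they compute it for identical dynamics exchanged at constant rates. We know of no earlier bound on the ratio in terms of overlap, nor of an exponential separation with overlaps bounded below. Spectral gap estimates for PT, such as \cite{WSH,LS,Rud}, concern the sampler alone, while \cite{MSTW} treats labelled INS with two low temperatures. Under the assumption that energies are refreshed independently at each step, the motion of the labels is analyzed and related to convergence in \cite{SBDD,SSBC}. Machta \cite{Mac} describes the error opposite to ours, in which particles circulate quickly before equilibrium is reached. Our upper bound starts from an idea in Zheng's comparison of PT with simulated tempering \cite{Zhe}. Our example uses the classical fact that tagged particles are slow in single file \cite{Har}. A ladder with a separate mode for each temperature appears in \cite{LS}, where it serves to make the sampler itself slow.

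Section \ref{sec:model} defines the processes and their relaxation times. The upper bound is proved in Section \ref{sec:upper}. Section \ref{sec:lower} states the lower bounds, constructs the landscape and analyzes it. An auxiliary inequality is proved in the appendix.

\section{Swapping processes with and without labels}\label{sec:model}

\subsection{Infinite swapping and the diagnostic}

A \emph{model} consists of a finite set $\cS$, positive probability measures $\mu_1,\dots,\mu_K$ on $\cS$ with $K\ge2$, and irreducible rate matrices $\Gamma^i$ reversible with respect to $\mu_i$. We refer to the index $i$ as a temperature and put $\mu=\mu_1\times\dots\times\mu_K$. A \emph{Metropolis model} is one with
\[
\mu_i(x)\propto e^{-V(x)/\tau_i},\qquad \Gamma^i_{x,y}=A_{x,y}\,e^{-(V(y)-V(x))^+/\tau_i}\quad(x\ne y),
\]
where $0<\tau_1<\dots<\tau_K$ and $A$ is the adjacency matrix of a connected graph on $\cS$. We write $\langle f,\gamma\rangle$ for the integral of $f$ with respect to $\gamma$, and $\|\gamma-\gamma'\|=\max_B|\gamma(B)-\gamma'(B)|$.

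Elements of $\cS^K$ are regarded as functions on $\{1,\dots,K\}$. Let $\Sigma_K$ be the symmetric group, $w^*$ its uniform distribution, and $s_i$ the transposition of $i$ and $i+1$. The \emph{overlap} and the stationary \emph{swap acceptance rate} of temperatures $i$ and $i+1$ are
\[
\delta_i=\sum_{x\in\cS}\mu_i(x)\wedge\mu_{i+1}(x),\qquad
\alpha_i=\sum_{\bx\in\cS^K}\mu(\bx)\wedge\mu(\bx\circ s_i).
\]
Let $\kappa_i=(\mu_i\wedge\mu_{i+1})/\delta_i$ and $b_i(x,y)=\mu_i(x)\mu_{i+1}(y)\wedge\mu_i(y)\mu_{i+1}(x)$. Then
\begin{equation}\label{eq:b}
b_i(x,y)\ge\delta_i^2\kappa_i(x)\kappa_i(y),\qquad \sum_y b_i(x,y)\le\delta_i\kappa_i(x),
\end{equation}
and in particular $\delta_i^2\le\alpha_i\le\delta_i$.

For particle positions $\by\in\cS^K$ and $\sigma\in\Sigma_K$, let $\by^\sigma=\by\circ\sigma^{-1}$. This lists the positions by temperature when particle $k$ has temperature $\sigma(k)$. Put $\rho(\by)=\mu(\by)/\sum_\sigma\mu(\by^\sigma)$. In the INS process $\bY$, particle $k$ jumps from $y_k$ to $z$ at rate $\sum_\sigma\rho(\by^\sigma)\Gamma^{\sigma(k)}_{y_k,z}$. The process is reversible with respect to $\bar\mu(\by)=\sum_\sigma\mu(\by^\sigma)/K!$.

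For $f:\cS^K\to\mathbb R$, the function $\hat f(\by)=\sum_\sigma\rho(\by^\sigma)f(\by^\sigma)$ is symmetric and satisfies $\langle\hat f,\bar\mu\rangle=\langle f,\mu\rangle$. The output $\eta_T$ and the diagnostic $\rho_T$ are the probability measures on $\cS^K$ and $\Sigma_K$ given by
\[
\langle f,\eta_T\rangle=\frac1T\int_0^T\hat f(\bY(t))\,dt,\qquad
\rho_T(\sigma)=\frac1T\int_0^T\rho(\bY(t)^\sigma)\,dt.
\]
They converge to $\mu$ and $w^*$ as $T\to\infty$.

\subsection{Two relaxation times}

Let $\cD_i(\psi)=\frac12\sum_{x\neq y}\mu_i(x)\Gamma^i_{x,y}(\psi(x)-\psi(y))^2$. For a function $f$ on $\cS^K$, define $\cE_i(f)$ by applying $\cD_i$ in coordinate $i$ and integrating the other coordinates with respect to $\mu$. Put $\cE=\sum_i\cE_i$.

A state of labelled PT is a pair $(\bx,\pi)\in\cS^K\times\Sigma_K$, where $x_i$ and $\pi(i)$ are the position and the label of the particle at temperature $i$. Each neighboring pair attempts a Metropolis swap at rate $a$. The invariant distribution is $\mu\times w^*$ and the Dirichlet form is
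\[
\cE^a(f)=\frac1{K!}\sum_\pi\Big[\cE(f(\cdot,\pi))+\frac a2\sum_{i<K}\sum_{\bx}
\big(\mu(\bx)\wedge\mu(\bx\circ s_i)\big)\big(f(\bx,\pi)-f(\bx\circ s_i,\pi\circ s_i)\big)^2\Big].
\]
Let $\tlab^a$ be the least constant $t$ such that $\Var f\le t\,\cE^a(f)$ for all $f$. Let $\trel^a\le\tlab^a$ be the least such constant for functions of $\bx$ alone. This is the usual relaxation time of the PT sampler.

We allow $a=\infty$, with $\infty\cdot0=0$. Then $\cE^\infty(f)$ is finite exactly when $f(\bx,\pi)=\phi(\bx\circ\pi^{-1})$ for some $\phi$, and in that case it equals the Dirichlet form $\bar\cE(\phi)$ of $\bY$. Hence $\tlab:=\tlab^\infty$ is the relaxation time of $\bY$. Likewise $\trel:=\trel^\infty$ is the least constant with
\[
\Var_\mu f\le\trel\,\cE(f)\quad\text{for all symmetric } f:\cS^K\to\mathbb R .
\]
It is the relaxation time of the \emph{unlabelled process}, the reversible Markov chain formed by the multiset of positions in $\bY$. The output $\eta_T$ depends only on this chain. For a stationary start, integrating the covariances gives
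\begin{equation}\label{eq:mse}
E\langle f,\eta_T-\mu\rangle^2\le\frac{2\trel}T\quad(|f|\le1),\qquad
E\big(\rho_T(G)-w^*(G)\big)^2\le\frac{\tlab}{2T}\quad(G\subset\Sigma_K).
\end{equation}

Two inequalities will be used repeatedly. The triangle inequality in $\ell^2(\Sigma_K)$ shows that
\begin{equation}\label{eq:rms}
F(\bx)=\Big(\frac1{K!}\sum_\pi f(\bx,\pi)^2\Big)^{1/2}\quad\text{satisfies}\quad\cE^a(F)\le\cE^a(f).
\end{equation}
The Efron--Stein inequality states that $\Var f\le\sum_iE\Var_if$ under a product measure, where $\Var_i$ is the variance in coordinate $i$ with the others fixed.

\section{An upper bound on the delay of the diagnostic}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every model with $\min_i\delta_i\ge\delta>0$ and every swap rate $a\in(0,\infty]$,
\[
\tlab^a\le120\,K^2\delta^{-K}\big(\trel^a+1/a\big).
\]
\end{theorem}

By \eqref{eq:mse}, a stationary INS run therefore has $|\rho_T(G)-w^*(G)|\ge\beta$ with probability at most $60K^2\delta^{-K}\trel/(\beta^2T)$, for each $G\subset\Sigma_K$. For the proof we park one particle in each of the $K-1$ overlaps. The remaining particle can then use every temperature, and can trade places with each of the others.

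\begin{proof}
Take $f$ with $\cE^a(f)<\infty$ and define $\varepsilon\geq0$ by $\varepsilon^2=\delta^{-K}(\trel^a+1/a)\cE^a(f)$.

\emph{Step 1: one free particle.} Let $z_i\sim\kappa_i$ for $1\le i<K$, and let $\omega$ be a uniform bijection from $\{0,\dots,K-1\}$ to the set of labels, all independent. For $1\le i\le K$, let $\chi_i$ be the map on $\{1,\dots,K\}$ with successive values $1,\dots,i-1,0,i,\dots,K-1$. If $\theta_i$ is the transposition of $0$ and $i$, then
\begin{equation}\label{eq:chi}
\chi_{i+1}=\chi_i\circ s_i=\theta_i\circ\chi_i .
\end{equation}
Define random functions on $\cS$ by
\[
\psi_i(x)=f\big((z_1,\dots,z_{i-1},x,z_i,\dots,z_{K-1}),\ \omega\circ\chi_i\big),
\]
and put
\[
\bar\psi_i=\langle\psi_i,\mu_i\rangle,\qquad v_i^2=E\Var_{\mu_i}\psi_i,\qquad d_i^2=E\langle(\psi_i-\psi_{i+1})^2,\kappa_i\rangle .
\]
The point $z_l$ always sits at temperature $l$ or $l+1$, and $\kappa_l$ is bounded by both $\mu_l/\delta$ and $\mu_{l+1}/\delta$. By \eqref{eq:chi}, the arguments of $f$ in $\psi_i(x)$ and $\psi_{i+1}(x)$ differ by the swap $s_i$. Using the first inequality in \eqref{eq:b} for the swapped pair, we obtain
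\begin{equation}\label{eq:park}
\sum_iE\cD_i(\psi_i)+\frac a2\sum_{i<K}\delta_id_i^2\le\delta^{1-K}\cE^a(f).
\end{equation}

Now apply the definition of $\trel^a$ to $\Psi(\bx)=\sum_i\psi_i(x_i)$. With $\Delta_i=\psi_i-\psi_{i+1}$ we have $\Psi(\bx)-\Psi(\bx\circ s_i)=\Delta_i(x_i)-\Delta_i(x_{i+1})$. The second inequality in \eqref{eq:b} gives
\[
\sum_{x,y}b_i(x,y)(\Delta_i(x)-\Delta_i(y))^2\le4\delta_i\langle\Delta_i^2,\kappa_i\rangle .
\]
(When $a=\infty$, every $\Delta_i$ vanishes.) Since $\Var_\mu\Psi=\sum_i\Var_{\mu_i}\psi_i$, it follows from \eqref{eq:park} that $\sum_iv_i^2\le4\trel^a\delta^{1-K}\cE^a(f)$. Using \eqref{eq:park} once more for the $d_i$,
\begin{equation}\label{eq:sum}
\frac2\delta\sum_iv_i^2+\sum_{i<K}d_i^2\le8\varepsilon^2 .
\end{equation}

\emph{Step 2: trading places.} Let $z_i'\sim\kappa_i$ be further independent variables, and consider the sequence
\[
\bar\psi_1,\ \psi_1(z_1'),\ \psi_2(z_1'),\ \bar\psi_2,\ \psi_2(z_2'),\ \psi_3(z_2'),\ \bar\psi_3,\ \dots,\ \bar\psi_K .
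\]
The three increments from $\bar\psi_i$ to $\bar\psi_{i+1}$ have mean squares at most $v_i^2/\delta$, $d_i^2$ and $v_{i+1}^2/\delta$. By \eqref{eq:sum} and the Cauchy--Schwarz inequality, every term is within $L^2$ distance $\sqrt{24K}\,\varepsilon$ of $\bar\psi_1$.

Let $U_i$ exchange $z_i$ with $z_i'$ and replace $\omega$ by $\omega\circ\theta_i$. This map preserves the joint law, and $\psi_i(z_i')\circ U_i=\psi_{i+1}(z_i')$ by \eqref{eq:chi}. Thus both $\bar\psi_1$ and $\bar\psi_1\circ U_i$ are within $\sqrt{24K}\,\varepsilon$ of $\psi_{i+1}(z_i')$. Lemma \ref{lem:star} in the appendix now gives
\[
\Var\bar\psi_1\le\sum_{i<K}E(\bar\psi_1-\bar\psi_1\circ U_i)^2\le96K^2\varepsilon^2 .
\]

\emph{Step 3: return to typical configurations.} Subtract a constant from $f$ so that $E\bar\psi_1=0$, and define $F$ by \eqref{eq:rms}. Let $\tilde\mu=\mu_1\times\kappa_1\times\dots\times\kappa_{K-1}$, so that $\tilde\mu\le\delta^{1-K}\mu$. Then
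\[
\langle F^2,\tilde\mu\rangle=v_1^2+E\bar\psi_1^2\le100K^2\varepsilon^2,\qquad
\big\langle(F-\langle F,\mu\rangle)^2,\tilde\mu\big\rangle\le\delta^{1-K}\Var_\mu F\le\varepsilon^2 .
\]
The last inequality uses \eqref{eq:rms} and the definition of $\trel^a$. Hence $\langle F,\mu\rangle\le(10K+1)\varepsilon$, and
\[
\Var f\le\langle F^2,\mu\rangle\le\big((10K+1)^2+1\big)\varepsilon^2\le120K^2\varepsilon^2.\qedhere
\]
\end{proof}

\section{A double well with long false alarms}\label{sec:lower}

In this section we show that Theorem \ref{thm:upper} is close to optimal. Let $\Lambda(K,\delta)$ be the supremum of $\tlab/\trel$ over models with $K$ temperatures and all overlaps at least $\delta$. Let $\Lambda_{\rm Met}(K,\delta)$ be the same supremum over Metropolis models.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that for all $K\ge2$,
\begin{align*}
cK^{-4}\delta^{-K}&\le\Lambda(K,\delta)\le120K^2\delta^{-K},&&0<\delta<1,\\
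cK^{-4}(2\delta)^{-K}&\le\Lambda_{\rm Met}(K,\delta)\le120K^2\delta^{-K},&&0<\delta<1/2.
\end{align*}
\end{theorem}

The next result describes what a user of the diagnostic would see. For an integer $m$ and a set $I$ of $m+1$ particles, let
\[
G_I=\big\{\sigma\in\Sigma_K:\ \{1,\dots,m\}\subset\sigma(I)\subset[1,m+\sqrt K]\big\}.
\]
Under these assignments the particles in $I$ have temperature index at most $m+\sqrt K$, and all other particles have index greater than $m$.

\begin{theorem}\label{thm:alarm}
Let $0<\alpha<1/2$. There are $c,C>0$ such that for every sufficiently large $K$ there exist a Metropolis model with $K$ temperatures and an integer $m$ with $|m-K/2|\le3$ that have the following properties. All swap acceptance rates are at least $\alpha$, and $\trel\le CK^3$. From every initial state, the expected number of jumps of $\bY$ in $[0,T]$ is at most $K(4T+1)$, and:
\begin{enumerate}
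\item[(a)] If $T\ge K^8$ and $|f|\le1$, then $E|\langle f,\eta_T-\mu\rangle|\le C/K$.
\item[(b)] If $K^8\le T\le e^{cK}$, then $E\max_I\rho_T(G_I)\ge1-C/K$ and $E\|\rho_T-w^*\|\ge1-C/K$.
\item[(c)] If $0<\beta\le1-1/K$, then
\[
\lim_{T\to\infty}P\big(\|\eta_T-\mu\|<e^{-cK}\ \big|\ \|\rho_T-w^*\|\ge\beta\big)=1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Proposition 5.1 of \cite{DDN}, proved there for $K=2$ and outlined for general $K$, says that the conditional probability in (c) tends to $0$ when $e^{-cK}$ is replaced by a small enough $\epsilon$. Part (c) shows that this $\epsilon$ must be exponentially small, even when the diagnostic is nearly at its worst possible value.
\end{remark}

\subsection{The landscape}

Fix $n\ge2$, $\delta\in(0,1/2)$ and a large number $q$. Constants in $O(\cdot)$ depend only on $\delta$. The state space consists of \emph{blocks} arranged in a line,
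\[
L_1,\ L_2,\ \dots,\ L_n,\ R_n,\ \dots,\ R_2,\ R_1,
\]
together with a single point, called a \emph{gate}, between each two consecutive blocks. A gate is adjacent to all points of its two blocks, and there are no other edges. Let $g_j$ be the gate to the right of $L_j$, and let $h_j$ be the gate between $R_j$ and $R_{j+1}$. The left side $\mathcal L$ consists of the $L_j$ and $g_j$, and the right side $\mathcal R$ is its complement. Put
\[
V=(2j-1)\log q\ \text{ on }L_j\text{ and }g_j,\qquad V=2j\log q\ \text{ on }R_j\text{ and }h_j .
\]
This is a double well with minima at $L_1$ and $R_1$. Each gate has the lower of the energies of its two blocks. So a particle in a block jumps to each adjacent gate at rate $1$, at every temperature.

The \emph{critical} inverse temperatures are $\beta_j=2(n+1-j)$ for $1\le j\le n$. Define $H(0)=0$ and $H(v)-H(v-1)=\beta_j$ for $v\in\{2j-1,2j\}$. The block with energy $v\log q$ has $\lceil\lambda_vq^{H(v)}\rceil$ points, where
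\[
\lambda_1=1-\delta,\qquad\lambda_v=1-2\delta\ \ (v>1\text{ odd}),\qquad\lambda_v=\delta\ \ (v\text{ even}).
\]
The \emph{basic Metropolis model} has $K=n$ and $1/\tau_j=\beta_j$. For this landscape we put $p=1-2\delta$.

At inverse temperature $\beta_j$, block $v$ has weight $\lambda_vq^{H(v)-\beta_jv}(1+O(1/q))$. The exponent is constant on $\{2j-2,2j-1,2j\}$ and drops by at least $1$ with each step away from this set. Consequently:
\begin{enumerate}
\item[(P1)] The measure $\mu_j$ is uniform on each block. Up to errors $O(1/q)$, it gives mass $p$ to $L_j$ (mass $1-\delta$ if $j=1$), and mass $\delta$ to $R_j$ and, if $j>1$, to $R_{j-1}$. We call these blocks \emph{typical} for $\mu_j$. All other states together have mass $O(1/q)$.
\item[(P2)] On either side, each step away from the typical blocks multiplies the mass of a block by $O(1/q)$.
\item[(P3)] $\mu_j(g_k)=O(1/q)\mu_j(L_k)$ and $\mu_j(h_k)=O(1/q)\mu_j(R_k)$.
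\end{enumerate}

We need two variants. In the \emph{basic general model}, $\delta\in(0,1)$, $p=1-\delta$ and $K=n$. Each $L_k$ is one point, and the whole right side is a single block consisting of one point, which we denote by $R_1=\dots=R_n$. The measure $\mu_j$ is proportional to $\delta$ at that point, to $(1-\delta)q^{-|j-k|}$ at $L_k$, and to $q^{-1-|j-k|}$ at $g_k$. Rates from blocks to adjacent gates are $1$, and the reverse rates are fixed by detailed balance. Properties (P1)--(P3) hold again. In both basic models we set $m=0$.

The \emph{extended model} is the Metropolis model on the same landscape with $K\ge2n$ temperatures $1/\tau_i=K+2-i$. Here we set $m=K+1-2n$, so that $\beta_j$ has index $m+2j-1$. Each noncritical temperature has a single typical block, of mass $1-O(1/q)$, by the same computation of exponents. This block is $L_1$ for the $m$ lowest temperatures, and $R_j$ for the temperature between $\beta_j$ and $\beta_{j+1}$.

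In all three models $\delta\le1-p\le2\delta$. We assume throughout that
\begin{equation}\label{eq:q}
q\ge q_0K^2(1-p)^{-n},
\end{equation}
where $q_0$ is a sufficiently large constant depending only on $\delta$.

Informally, the right side supplies the overlaps. In the basic models each $L_j$ suits only one temperature, and so holds only one particle. A particle can move from $L_j$ to $L_{j+1}$ by trading temperatures with a particle in $R_j$. The left side thus carries an exclusion process that is open only at the top.

\subsection{Fast relaxation without labels}

Let $\ell_j=\mu_j(\cdot|\mathcal L)$ and $r_j=\mu_j(\cdot|\mathcal R)$. Write $u_B$ for the uniform distribution on a block $B$, and $u_g$ for the unit mass at a gate $g$.

\begin{lemma}\label{lem:local}
In either basic model, for every $j$ and every $\psi:\cS\to\mathbb R$,
\begin{equation}\label{eq:local}
\mu_j(\mathcal L)\Var_{\ell_j}\psi\le3\cD_j(\psi),\qquad\mu_j(\mathcal R)\Var_{r_j}\psi\le3\cD_j(\psi).
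\end{equation}
Let $B$ be a block, and let $\gamma$ be either the unit mass at a gate adjacent to $B$, or $\mu_j$ conditioned on the side containing $B$. Then
\begin{equation}\label{eq:mean}
\mu_j(B)\langle\psi,u_B-\gamma\rangle^2\le3\cD_j(\psi).
\end{equation}
\end{lemma}

\begin{proof}
Since rates from blocks to gates equal $1$,
\[
\cD_j(\psi)=\sum_BD_B,\qquad D_B=\sum_{x\in B}\ \sum_{g\text{ adjacent to }B}\mu_j(x)(\psi(x)-\psi(g))^2 .
\]
If $g,g'$ are the two gates of $B$, then $(\psi(g)-\psi(g'))^2\le2D_B/\mu_j(B)$. Fix a side that is not a single point, and a gate $o$ on it adjacent to all of its typical blocks. For any gate $g$ on this side, the Cauchy--Schwarz inequality gives
\[
(\psi(g)-\psi(o))^2\le2\cD_j(\psi)\sum_{B'}\frac1{\mu_j(B')},
\]
where $B'$ runs over the blocks between $g$ and $o$. By (P2) and (P3), both $g$ and the next block beyond $g$ on this side have mass $O(1/q)\mu_j(B')$ for each such $B'$. Compare each point of a block with its adjacent gate nearer to $o$, and then compare that gate with $o$. This gives
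\[
\sum_{x\text{ on the side}}\mu_j(x)(\psi(x)-\psi(o))^2\le\big(2+O(n^2/q)\big)\cD_j(\psi),
\]
which proves \eqref{eq:local}. By Jensen's inequality, the left side of \eqref{eq:mean} is at most $D_B$ when $\gamma=u_g$, and at most the corresponding left side in \eqref{eq:local} otherwise.
\end{proof}

\begin{proposition}\label{prop:fast}
In either basic model $\trel\le Cn^2/p$, with $C$ absolute. In the extended model $\trel=O(K^3)$.
\end{proposition}

\begin{proof}
Consider first a basic model, and let $C$ denote absolute constants. Let $f$ be symmetric and $\bx\sim\mu$. As in \cite{WSH}, we condition on the well occupied at each temperature. Put $\xi_j=1\{x_j\in\mathcal L\}$ and $\varphi(\xi)=E[f\,|\,\xi]$. The coordinates are independent given $\xi$, so Efron--Stein and \eqref{eq:local} give
\begin{equation}\label{eq:split}
\Var_\mu f\le6\cE(f)+\Var_P\varphi,
\end{equation}
where $P$ is the law of $\xi$. Let $P_0$ be the product Bernoulli$(p)$ law, with expectation $E_0$. By (P1) and \eqref{eq:q}, we have $P\le(2/p)P_0$ and $P_0\le4P$.

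Fix all coordinates of $\bx$ except $j$ and $j+1$, and integrate $f$ in these two coordinates against the successive measures
\begin{gather*}
\ell_j\times r_{j+1},\quad u_{L_j}\times r_{j+1},\quad u_{L_j}\times u_{R_j},\quad u_{g_j}\times u_{R_j},\\
u_{R_j}\times u_{g_j},\quad u_{R_j}\times u_{L_{j+1}},\quad r_j\times u_{L_{j+1}},\quad r_j\times\ell_{j+1}.
\end{gather*}
The fourth and fifth integrals agree because $f$ is symmetric. In each of the other six steps, one coordinate $i$ changes as in \eqref{eq:mean} for some block $B$, while the other coordinate $k$ has a law of the form $\mu_k(\cdot|B')$. The square of the change is therefore at most
\[
\frac3{\mu_i(B)\mu_k(B')}\sum_{x_k}\mu_k(x_k)\cD_i(f),
\]
with $\cD_i$ acting in coordinate $i$. In every step one of $\mu_i(B)$ and $\mu_k(B')$ is at least $p/2$, and the other is at least $\delta/2$. Now average over the fixed coordinates, using Jensen's inequality and $P_0\le4P$. Since $P_0(\xi_j\ne\xi_{j+1})\le4p\delta$, we obtain
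\begin{equation}\label{eq:exch}
E_0\big(\varphi(\xi)-\varphi(\xi\circ s_j)\big)^2\le C\big(\cE_j(f)+\cE_{j+1}(f)\big).
\end{equation}
The same argument in coordinate $n$ alone, with the measures $\ell_n,u_{L_n},u_{g_n},u_{R_n},r_n$, gives
\begin{equation}\label{eq:top}
E_0\Var_n\varphi\le Cp(1-p)\Big(\frac1p+\frac1\delta\Big)\cE_n(f)\le C\cE_n(f).
\end{equation}

Put $N_j(\varphi)=(E_0\Var_j\varphi)^{1/2}$. This seminorm is bounded by the $L^2(P_0)$ norm, and exchanging $\xi_j$ with $\xi_{j+1}$ turns $N_j$ into $N_{j+1}$. Hence $N_j(\varphi)-N_{j+1}(\varphi)$ is at most the square root of the left side of \eqref{eq:exch}. Summing from $j$ to $n-1$ and using \eqref{eq:top} gives $N_j(\varphi)^2\le Cn\cE(f)$. By Efron--Stein,
\[
\Var_P\varphi\le(2/p)\Var_{P_0}\varphi\le Cn^2\cE(f)/p,
\]
and the first claim follows from \eqref{eq:split}.

Now let $f$ be symmetric in the extended model, and put $\mathcal V_i=E\Var_if$ under $\mu$. With the noncritical coordinates fixed, $f$ is a symmetric function for the basic Metropolis model. Thus for every critical index $k$,
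\[
\mathcal V_k\le E\Var(f\,|\,\text{noncritical coordinates})=O(n^2)\cE(f).
\]

Let $i$ be noncritical, with typical block $B$. To each $x\in\cS$ we assign a critical index $k=k(x)$. If $B=L_1$, take $k=m+1$. Otherwise take $k=i-1$ when $V(x)\le V(B)$, and $k=i+1$ when $V(x)>V(B)$. In all cases $\mu_k(B)\ge\delta/2$ and $(1/\tau_k-1/\tau_i)(V(x)-V(B))\le0$. Therefore
\[
\mu_i(x)\le\mu_k(x)\mu_i(B)/\mu_k(B)\le(2/\delta)\mu_k(x).
\]
Let $z\sim u_B$ be independent of $\bx$. Then $\mathcal V_i$ is at most the mean square change in $f$ when $x_i$ is replaced by $z$. On the event $k(x_i)=k$, showing only coordinates $i$ and $k$, symmetry gives
\[
f(x_i,x_k)-f(z,x_k)=\big[f(x_i,x_k)-f(x_i,z)\big]+\big[f(z,x_i)-f(z,x_k)\big].
\]
Each bracket has the form $f(x',y)-f(x',y')$. Because $u_B\le2\mu_i$ and $u_B\le(2/\delta)\mu_k$, the law of $(x',y,y')$ restricted to this event is at most $(4/\delta)\,\mu_i\times\mu_k\times\mu_k$. So each bracket contributes a mean square of at most $(8/\delta)\mathcal V_k$. There are at most two values of $k$, and hence $\mathcal V_i=O(n^2)\cE(f)$. Efron--Stein completes the proof.
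\end{proof}

\subsection{Slow relaxation with labels}

Number the blocks and gates from left to right, and call the resulting number the \emph{site} of a particle. Every jump changes one site by one. Let $\cT\subset\cS^K$ be the symmetric set on which the $(m+1)$st and $(m+2)$nd smallest sites coincide. Outside $\cT$, the indices of the $m+1$ leftmost coordinates form a well defined set, which we call the \emph{front}.

A jump from outside $\cT$ either preserves the front or enters $\cT$. In the second case the moving particle lands on an occupied site. Let $Q=\bar\cE(1_\cT)$ be the rate at which the stationary process $\bY$ enters $\cT$.

\begin{lemma}\label{lem:ties}
In each of the three models, $\mu(\cT)\le2(1-p)^n$ and $Q\le5K(1-p)^n$.
\end{lemma}

\begin{proof}
Under $\mu$, all coordinates lie in typical blocks except with probability $O(K/q)$. Suppose they do, and suppose that some critical coordinate is on the left. If $\beta_j$ is the coldest of these, then it and the $m$ lowest temperatures are strictly to the left of all other coordinates, and the configuration is not in $\cT$. Hence $\mu(\cT)\le(1-p)^n+O(K/q)$.

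From any state, the total rate of jumps from blocks to gates is at most $2K$. An entrance to $\cT$ by a jump from a gate to a block is the reversal of such a jump out of $\cT$. By reversibility these entrances contribute at most $2K\mu(\cT)$ to $Q$. An entrance by a jump from a block to a gate requires another particle to be at that gate already. Some particle is at a gate with probability $O(K/q)$, so these entrances contribute $O(K^2/q)$. Both claims now follow from \eqref{eq:q}.
\end{proof}

Let $\phi_I$ be the indicator that $\by\notin\cT$ and has front $I$. By symmetry among the labels,
\begin{equation}\label{eq:front}
\langle\phi_I,\bar\mu\rangle=(1-\mu(\cT))\Big/\binom K{m+1},\qquad\bar\cE(\phi_I)=Q\Big/\binom K{m+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bounds are Theorem \ref{thm:upper}. We claim that in either basic model
\[
\tlab/\trel\ge cK^{-4}(1-p)^{-K}.
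\]
If $(1-p)^K>1/4$, this follows from $\tlab\ge\trel$. Otherwise $p\ge3/(4K)$ by Bernoulli's inequality, so Proposition \ref{prop:fast} gives $\trel\le CK^3$ with $C$ absolute. Also $\mu(\cT)\le1/2$, so \eqref{eq:front} gives $\Var_{\bar\mu}\phi_{\{1\}}\ge1/(4K)$ and
\[
\tlab\ge\frac1{4Q}\ge\frac{(1-p)^{-K}}{20K}.
\]
This proves the claim. Now build the models with a parameter $\delta'$ slightly larger than $\delta$. The shared blocks $R_j$ make all overlaps at least $\delta$ when $q$ is large. We have $1-p=\delta'$ in the general model and $1-p=2\delta'$ in the Metropolis model. Letting $\delta'\downarrow\delta$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alarm}]
Fix $\delta\in(\alpha,1/2)$ and $c=\frac1{10}\log(1/(2\delta))$. Take the extended model with $n=\lfloor K/4\rfloor$ and $q=\delta^{-K}$. For large $K$, condition \eqref{eq:q} holds and $|m-K/2|\le3$. Proposition \ref{prop:fast} and Lemma \ref{lem:ties} give
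\begin{equation}\label{eq:sizes}
\trel=O(K^3),\qquad\mu(\cT)+Q=O(Ke^{-5cK/2}).
\end{equation}
In each neighboring pair of temperatures at least one is noncritical. If $B$ is its typical block, then $\alpha_i\ge\mu_i(B)\mu_{i+1}(B)\ge\delta-O(1/q)\ge\alpha$. Each particle alternates between blocks and gates and leaves blocks at rate at most $2$. This gives the bound on the number of jumps.

We have $\log|\cS|=O(K^3)$ and $0\le V/\tau_i=O(K^3)$, so $\log(1/\min\bar\mu)=O(K^4)$. From any initial state, the unlabelled process at time $t$ is within total variation distance $e^{-t/\trel}(\min\bar\mu)^{-1/2}$ of equilibrium. Hence there is $T_0=O(K^7)$ such that the law of its path after $T_0$ is within $1/K$ of the stationary law. For $T\ge K^8$, \eqref{eq:mse} now gives
\[
E|\langle f,\eta_T-\mu\rangle|\le\frac{2T_0}T+\frac2K+\Big(\frac{2\trel}{T-T_0}\Big)^{1/2}=O(1/K),
\]
which is (a).

For (b), let $W$ be the set of $\bx\notin\cT$ whose front contains $\{1,\dots,m\}$ and lies in $[1,m+\sqrt K]$. By the first paragraph of the proof of Lemma \ref{lem:ties}, $\bx\in W$ if all coordinates are typical and some critical coordinate with index at most $m+\sqrt K$ is on the left. Thus for large $K$,
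\begin{equation}\label{eq:W}
\mu(W^c)\le(2\delta)^{(\sqrt K-1)/2}+O(K/q)\le K^{-2},\qquad
w^*(G_I)\le\sqrt K\Big/\binom K{m+1}\le K^{-2}.
\end{equation}
If $\by$ has front $I$, then $\by^\sigma$ has front $\sigma(I)$, and so
\begin{equation}\label{eq:GI}
\sum_{\sigma\in G_I}\rho(\by^\sigma)=\widehat{1_W}(\by).
\end{equation}
The front is constant while $\bY$ avoids $\cT$. Therefore
\[
\max_I\rho_T(G_I)\ge1\{\bY\text{ avoids }\cT\text{ on }[T_0,T]\}\cdot\frac1T\int_{T_0}^T\widehat{1_W}(\bY(t))\,dt .
\]
The right side lies in $[0,1]$ and depends only on the unlabelled path after $T_0$. A stationary path visits $\cT$ during $[T_0,T]$ with probability at most $\mu(\cT)+TQ$. It follows that
\[
E\max_I\rho_T(G_I)\ge(1-T_0/T)\mu(W)-\mu(\cT)-TQ-1/K .
\]
For $K^8\le T\le e^{cK}$, both assertions in (b) follow from \eqref{eq:sizes} and \eqref{eq:W}.

For (c) we use the theorem of Donsker and Varadhan \cite{DV}, as in Section 3 of \cite{DDN}. From every initial state, the empirical measure $\nu_T$ of $\bY$ satisfies a large deviation principle with speed $T$ and rate function $J(\nu)=\bar\cE(\sqrt{d\nu/d\bar\mu})$. Both $\rho_T$ and $\eta_T$ are continuous functions of $\nu_T$.

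Let $\nu_I$ be $\bar\mu$ conditioned on $\phi_I=1$. By \eqref{eq:front}, $J(\nu_I)=Q/(1-\mu(\cT))\le2Q$. By \eqref{eq:GI} and symmetry, the value of the diagnostic at $\nu_I$ gives $G_I$ mass $\mu(W)/(1-\mu(\cT))$. By \eqref{eq:W}, its distance from $w^*$ is at least $1-2K^{-2}>\beta$. The large deviation lower bound yields
\[
\liminf_{T\to\infty}\frac1T\log P(\|\rho_T-w^*\|\ge\beta)\ge-2Q .
\]

On the other hand, if $\gamma$ is the output that corresponds to an empirical measure $\nu$, then $d\gamma/d\mu$ is the average of $d\nu/d\bar\mu$ over permutations of the coordinates. With $F=\sqrt{d\gamma/d\mu}$, inequality \eqref{eq:rms} gives
\[
\trel J(\nu)\ge\Var_\mu F=1-\langle F,\mu\rangle^2\ge\|\gamma-\mu\|^2 .
\]
The last step is the Cauchy--Schwarz inequality applied to $\frac12\langle|F-1|(F+1),\mu\rangle$. Hence
\[
\limsup_{T\to\infty}\frac1T\log P(\|\eta_T-\mu\|\ge e^{-cK})\le-e^{-2cK}/\trel .
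\]
By \eqref{eq:sizes}, this is strictly less than $-2Q$ for large $K$. Dividing the two probabilities proves (c).
\end{proof}

\begin{remark}
The delay in Theorem \ref{thm:sharp} is also seen by the diagnostic itself. Repeat the proof of (b) in a basic model with a stationary start, taking $T_0=0$ and replacing $\sqrt K$ by an integer $k\le K$. It shows that the largest fraction of $[0,T]$ spent by one particle at the $k$ lowest temperatures has expectation at least $1-4(1-p)^k-5KT(1-p)^K$. The limiting value is $k/K$.
\end{remark}

\begin{remark}\label{rem:limits}
The examples have two limitations. First, exit rates from gates are exponentially large. This does not affect the ratio $\tlab/\trel$ or the bound on the number of jumps of INS, but we do not claim polynomial convergence for PT with bounded jump and swap rates.

Second, the construction does not extend to Metropolis models with all overlaps at least $\delta>1/2$. In such a model $\mu_i$ is a normalized weighted geometric mean of $\mu_{i-1}$ and $\mu_{i+1}$, with normalizing constant at least $\sum_x\mu_{i-1}(x)\wedge\mu_{i+1}(x)\ge2\delta-1$. Thus $\mu_i\le(\mu_{i-1}\vee\mu_{i+1})/(2\delta-1)$, and no block can suit just one interior temperature. We have not determined whether $\Lambda_{\rm Met}(K,\delta)$ grows exponentially in $K$ when $\delta\ge1/2$.
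\end{remark}

\appendix
\section{An ancillary inequality}

\begin{lemma}\label{lem:star}
With $z_i,z_i',\omega$ and $U_i$ as in the proof of Theorem \ref{thm:upper}, every function $\phi$ of $(z_1,\dots,z_{K-1},\omega)$ satisfies $\Var\phi\le\sum_{i<K}E(\phi-\phi\circ U_i)^2$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the operator that averages over $z_i$, and let $\Theta_i$ replace $\omega$ by $\omega\circ\theta_i$. The right side equals $2E[\phi\,\mathcal A\phi]$, where $\mathcal A=\sum_i(1-\Pi_i\Theta_i)$. Assume $E\phi=0$ and write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the average of $\phi$ over $\omega$. The operator $\mathcal A$ preserves this orthogonal decomposition. Since $\Theta_i\phi_0=\phi_0$, Efron--Stein gives $E[\phi_0\mathcal A\phi_0]\ge E\phi_0^2$.

The projection $\Pi_i$ commutes with the self-adjoint involution $\Theta_i$, and a check on joint eigenspaces shows that $1-\Pi_i\Theta_i\ge\frac12(1-\Theta_i)$. Flatto, Odlyzko and Wales \cite{FOW} computed the spectrum of the walk generated by the $K-1$ transpositions that share a given point: on functions of $\omega$ with mean zero, all eigenvalues of $\sum_i\Theta_i$ are at most $K-2$. Hence $E[\phi_1\mathcal A\phi_1]\ge\frac12E\phi_1^2$. Adding the two estimates proves the lemma.
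\end{proof}

\end{document}
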